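# Decoupling Is Worth One Spatial Dimension: Optimal Tracking Rates of Diffusion Networks with Convex Combiners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled adapt-then-combine (D-ATC) diffusion differs from standard ATC in that the combined estimate is never fed back to the local filter. It was introduced to make the combiners easier to learn. In this paper, we ask whether it also changes what a network can achieve when combiners and step sizes are chosen in the best possible way. We consider LMS nodes that track a random walk of power $q$ on a large grid of dimension $D\ge2$, with arbitrary step sizes in $[0,1]$ and arbitrary convex combiners, both independent of the data. We determine the optimal network mean-square deviation up to a factor $\log(1/q)$. It is $q^{(D+3)/(D+5)}$ for ATC, even with time-varying parameters, and $q^{(D+4)/(D+6)}$ for static D-ATC. Decoupling is thus worth exactly one spatial dimension, and time-varying combiners give D-ATC a second one when $D\ge3$. D-ATC reaches the best exponent of any distributed algorithm on planar and cubic grids, whereas ATC reaches it on neither. The ranking is reversed on fully connected networks, and the disadvantage of ATC disappears if negative combiners are allowed.

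**Index Terms.** Adaptive networks, diffusion networks, heterogeneous networks, performance limits, tracking.

## I. Introduction

Diffusion networks track a common parameter vector by alternating local adaptation with the exchange of estimates among neighbors. In the standard adapt-then-combine (ATC) strategy [2], each node adapts the result of its previous combination. Fernandez-Bes et al. [1] proposed to cut this feedback. In their decoupled strategy (D-ATC), each node runs a private filter and mixes its output with the combined estimates of its neighbors.

The motivation in [1] is numerical: feedback makes the estimates almost equal, which hinders learning the combiners. D-ATC wins in the simulations of [1], but the comparison is between particular learning rules, and most of the gap is ascribed to the rules used for ATC. This leaves a basic question. *If both strategies are given their best combiners and step sizes, is either one better?*

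The usual theory cannot separate them. For a fixed network and vanishing step sizes, well-tuned ATC already matches centralized processing [3], [4]. A difference must be sought in networks that are large compared with the memory of the filters. In that regime, the closest work we know is [6], which analyzes decentralized stochastic gradient descent with a common step size and symmetric weights through an effective number of neighbors. Dimension-dependent limits for spatially invariant consensus appear in [7]. However, asymmetric weights can change scaling laws [8], and switching nodes off can lower the error [5]. A fair comparison therefore needs lower bounds for all heterogeneous designs, together with designs that meet them.

We provide both. Table I gives the exponent $e$ for which the optimal network error is $q^{e}$, up to a logarithm. Larger exponents are better.

**Table I. Optimal tracking exponents on large $D$-dimensional grids**

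| Strategy | $D=2$ | $D=3$ | $D\ge4$ |
|---|---|---|---|
| ATC, static or time-varying | $5/7$ | $3/4$ | $(D+3)/(D+5)$ |
| D-ATC, static | $\mathbf{3/4}$ | $7/9$ | $(D+4)/(D+6)$ |
| D-ATC, time-varying | $\mathbf{3/4}$ | $\mathbf{4/5}$ | $(D+5)/(D+7)$ |
| Limit for any algorithm | $3/4$ | $4/5$ | $(D+1)/(D+2)$ |

The reason for the gap is as follows. To track with memory $T$, some nodes must inject data with weight at least of order $1/T$. In ATC this adds an error of order $T^{-2}$ to an estimate on which the network is scored. In D-ATC the data are first smoothed in private, and the cost is $T^{-3}$. The network must balance this cost against the benefit of collecting more data.

The contributions of this paper are:

1. Lower bounds for both strategies, valid on every graph and without small-step approximations.
2. Explicit designs that meet these bounds on grids, for both the average and the worst-node error.
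3. The largest network on which each strategy can keep centralized performance.
4. A proof that the limits of ATC are caused by the nonnegativity of its combiners.

Some ingredients have precedents. Reading convex weights as transition probabilities is standard, and two-stage smoothing goes back to iterate averaging [11]. Our designs randomize a path at all dyadic scales, an idea taken from the unpredictable paths of [12], [13]. In social learning, the value of one extra stored quantity was shown in [9], and that of negative weights in [10].

Section II states the problem and the main result. Section III derives the lower bounds, and Section IV gives the designs. Section V discusses consequences, and Section VI concludes.

### A. Notation

The network is an undirected graph with $N$ nodes and maximum degree $\Delta$. The neighborhood of node $k$ is $\mathcal N_k$ including $k$, and $\bar{\mathcal N}_k$ excluding it. $B(T)$ is the largest number of nodes within $T$ hops of a node. A tilde denotes the error with respect to the current parameter, as in $\tilde{\mathbf w}_k(n)=\mathbf w_o(n)-\mathbf w_k(n)$.

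## II. Heterogeneous Diffusion Networks with Convex Combiners

### A. ATC and D-ATC strategies

At instant $n$, node $k$ observes the sample $\{d_k(n),\mathbf u_k(n)\}$, where

$$d_k(n)=\mathbf u_k^{\top}(n)\mathbf w_o(n)+v_k(n),\qquad \mathbf w_o(n)=\mathbf w_o(n-1)+\mathbf r(n)\in\mathbb R^M .$$

With LMS nodes, ATC is

$$\begin{aligned}\boldsymbol\phi_k(n)&=\mathbf w_k(n-1)+\mu_k(n)\mathbf u_k(n)[d_k(n)-\mathbf u_k^\top(n)\mathbf w_k(n-1)],\\ \mathbf w_k(n)&=\textstyle\sum_{\ell\in\mathcal N_k}c_{\ell k}(n)\boldsymbol\phi_\ell(n),\end{aligned}\tag{1}$$

and D-ATC is

$$\begin{aligned}\boldsymbol\psi_k(n)&=\boldsymbol\psi_k(n-1)+\mu_k(n)\mathbf u_k(n)[d_k(n)-\mathbf u_k^\top(n)\boldsymbol\psi_k(n-1)],\\ \mathbf w_k(n)&=c_{kk}(n)\boldsymbol\psi_k(n)+\textstyle\sum_{\ell\in\bar{\mathcal N}_k}c_{\ell k}(n)\mathbf w_\ell(n-1).\end{aligned}\tag{2}$$

Both transmit one vector per node and iteration.

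### B. Data model and definitions

**A1)** The variables $\mathbf u_k(n)$, $v_k(n)$ and $\mathbf r(n)$ are mutually independent, zero-mean and Gaussian. Their covariances are $\mathbf I_M$, $\sigma_k^2$ and $(q/M)\mathbf I_M$, with $q>0$ and $0<\sigma_-\le\sigma_k\le\sigma_+$. The parameter and all estimates start at zero.

**A2)** The combiners of each node are nonnegative and sum to one, and $\mu_k(n)\in[0,1]$. They may depend on the graph, the node, the instant and all statistics, but not on the realization of the data.

A choice satisfying A2 is a *design*. This includes uninformed nodes and combiners computed from exact second-order moments. We distinguish three classes:

- $m=1$: all ATC designs;
- $m=2$: D-ATC designs with time-invariant combiners and step sizes;
- $m=3$: all D-ATC designs.

For the main result we also assume:

**A3)** The graph contains the grid $\{1,\dots,L\}^D$, $D\ge2$, as a spanning subgraph, and $B(T)\le\beta T^D$ for all $T\ge1$.

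The plain grid and the torus satisfy A3 with $\beta=3^D$. Let $\mathrm{MSD}_k(n)=\mathbb E\|\tilde{\mathbf w}_k(n)\|^2$, and let $\mathrm{NMSD}(n)$ be its average over the nodes. Define

$$V=\liminf_{H\to\infty}\frac1H\sum_{n=1}^H\mathrm{NMSD}(n),\qquad W=\limsup_{n\to\infty}\max_k\mathrm{MSD}_k(n).$$

We write $\nu=M\sigma_-^2$ and $\nu_+=M\sigma_+^2+2(M+1)$. Unless stated otherwise, the positive constants $\kappa$, $C$, $q_0$, and those in $O(\cdot)$, depend only on $M,\sigma_\pm,D,\beta$.

### C. Optimal tracking exponents

Let

$$e_m=\min\left\{\frac{D+1}{D+2},\ \frac{D+m+2}{D+m+4}\right\},\qquad f_1=\frac23,\quad f_2=f_3=\frac34 .$$

**Theorem 1.** *Assume A1–A3 and $q\le q_0$.*

*(i) Every design of class $m$ has $V\ge\kappa q^{e_m}$. If $L\ge q^{e_m-1}$, some design of class $m$ has $\mathrm{NMSD}(n)\le Cq^{e_m}\log(1/q)$ for all $n$.*

*(ii) Every design of class $m$ has $W\ge\kappa q^{f_m}$. If $L\ge q^{f_m-1}$, some design of class $m$ has $\mathrm{MSD}_k(n)\le Cq^{f_m}\log(1/q)$ for all $k,n$.*

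*The upper bounds for $m=1$ are attained by static designs.*

## III. Theoretical Limits of ATC and D-ATC

### A. Mean-square performance

Let $\boldsymbol\epsilon_j(t)$ be $\mathbf w_o(t)$ minus the vector that node $j$ adapts at instant $t$, which is $\mathbf w_j(t-1)$ in ATC and $\boldsymbol\psi_j(t-1)$ in D-ATC. After adaptation the error is $[1-\mu_j(t)]\boldsymbol\epsilon_j(t)-\mu_j(t)\boldsymbol\xi_j(t)$, where

$$\boldsymbol\xi_j(t)=\mathbf u_j(t)v_j(t)+[\mathbf u_j(t)\mathbf u_j^\top(t)-\mathbf I]\boldsymbol\epsilon_j(t).$$

This vector has zero mean given the whole parameter path, all earlier samples, and the current samples of the other nodes. Hence the $\boldsymbol\xi_j(t)$ are orthogonal to each other and to all increments $\mathbf r$. Gaussian moments give

$$\mathbb E\|\boldsymbol\xi_j(t)\|^2=M\sigma_j^2+(M+1)\,\mathbb E\|\boldsymbol\epsilon_j(t)\|^2 .\tag{3}$$

The coefficients of the error recursions are the transition probabilities of a *walker* that moves backward in time.

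- In ATC, the walker at $(k,n)$ moves to node $\ell$ with probability $c_{\ell k}(n)$. There it stops on the sample $(\ell,n)$ with probability $\mu_\ell(n)$. Otherwise it continues from $(\ell,n-1)$.
- In D-ATC, it moves to $(\ell,n-1)$, $\ell\ne k$, with probability $c_{\ell k}(n)$. With probability $c_{kk}(n)$ it *reads* the local filter at $(k,n)$. It then stays at node $k$ and, for $t=n,n-1,\dots$, stops on the sample $(k,t)$ with probability $\mu_k(t)$. The walker of $\boldsymbol\psi_k(n)$ begins with this reading.

A walker that has not stopped ends at instant $0$. For the walker started at $(k,n)$, let $\omega(j,t)$ be the probability of stopping on the sample $(j,t)$. Let the *age* $A$ be $n$ minus its final instant, and let $\Omega=\sum_{j,t}\omega(j,t)^2$. Unrolling (1) or (2) gives

$$\tilde{\mathbf w}_k(n)=\sum_{a=1}^n\Pr(A\ge a)\,\mathbf r(n-a+1)-\sum_{j,t}\omega(j,t)\boldsymbol\xi_j(t),$$

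and therefore, exactly,

$$\mathrm{MSD}_k(n)=q\sum_{a=1}^n\Pr(A\ge a)^2+\sum_{j,t}\omega(j,t)^2\,\mathbb E\|\boldsymbol\xi_j(t)\|^2 .\tag{4}$$

**Lemma 1.** *For $1\le T\le n$,*

$$\mathrm{MSD}_k(n)\ge qT\Pr(A\ge T)^2+\nu\Omega .\tag{5}$$

*If $q\le1$ and $q\,\mathbb EA+\nu_+\Omega\le1$ for the walkers of all estimates, including the local ones in D-ATC, then*

$$\mathrm{MSD}_k(n)\le q\,\mathbb EA+\nu_+\Omega .\tag{6}$$

*Proof.* Inequality (5) follows from (3) and (4). For (6), use induction on $n$. If all errors before instant $n$ have mean square at most one, then (3) is at most $\nu_+$ for $t\le n$. Since $\sum_a\Pr(A\ge a)^2\le\mathbb EA$, (4) gives (6) for all estimates at instant $n$. In particular, their mean-square errors are at most one. ∎

### B. The information limit

Consider any algorithm in which information travels at most one hop per iteration. A standard Bayesian argument, given in Appendix A, shows that for $1\le T\le n$,

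$$\mathrm{MSD}_k(n)\ge\left[\frac1{qT}+\frac{T\,B(T)}{\nu}\right]^{-1}.\tag{7}$$

In particular, $V>0$. Under A3, the choice $T=\lceil q^{-1/(D+2)}\rceil$ gives $V\ge\kappa q^{(D+1)/(D+2)}$, the last row of Table I.

### C. The limits of convex combiners

Let $\Gamma_1=2^{11}(\Delta+1)^2$ and $\Gamma_2=\Gamma_3=2^{19}$. Let

$$\eta_1(T)=\frac{\nu}{16(\Delta+1)^2T^2},\qquad \eta_2(T)=\eta_3(T)=\frac{\nu}{2^{12}T^3}.$$

**Theorem 2.** *Assume A1 and A2, on any graph. A design of class $m$ with finite $V$ satisfies*

$$V^2\,T^{m+2}B(T)\ge\nu^2/\Gamma_m,\qquad T=\lceil64V/q\rceil .\tag{8}$$

*If $W$ is finite, then also $W\ge\frac12\,\eta_m(\lceil64W/q\rceil)$.*

*Proof.* Fix $X>0$, and put $T=\lceil64X/q\rceil$ and $\eta=\eta_m(T)$. Call a pair $(k,n)$ *accurate* if $n>2T$ and $\mathrm{MSD}_k(n)\le4X$. Its *window* consists of the pairs $(j,t)$ with $j$ within $T$ hops of $k$ and $n-T<t\le n$.

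By (5), the walker of an accurate pair has $\Pr(A<T)\ge3/4$, and on this event it stops in the window. Moreover, by (5) and the Cauchy–Schwarz inequality, any set of samples on which it stops with probability at least $1/2$ has at least $\nu/(16X)$ elements.

We will mark some pairs as *heavy* so that:

- **(H1)** Each heavy pair $(j,t)$ contributes at least $\eta$ to the MSD of some node at instant $t$, and these contributions add.
- **(H2)** The window of an accurate pair contains at least $\nu/(16X)$ heavy pairs if $m\le2$, and at least $\nu/(16XT)$ if $m=3$.

*ATC.* Let $\delta=1/[4T(\Delta+1)]$. Call $(j,t)$ heavy if $c_{jk}(t)\mu_j(t)\ge\delta$ for some $k$. The sample $(j,t)$ then contributes at least $\nu\delta^2=\eta$ to $\mathrm{MSD}_k(t)$ in (4), which gives (H1).

In one move, the walker stops on a non-heavy sample with probability at most $(\Delta+1)\delta$. In its first $T$ moves it does so with probability at most $1/4$. The heavy samples of the window thus carry probability at least $1/2$, which gives (H2).

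*D-ATC.* For $t\ge T$, let $\pi(j,t)$ be the probability that a walker reading at $(j,t)$ stops on one of the $T$ samples $(j,t),\dots,(j,t-T+1)$. Call $(j,t)$ heavy if $c_{jj}(t)\ge1/(8T)$ and $\pi(j,t)\ge1/8$. The walker started at a heavy pair stops on those $T$ samples with probability at least $1/(64T)$. Hence $\mathrm{MSD}_j(t)\ge\nu/(2^{12}T^3)$, which gives (H1).

Now start at an accurate pair. The probability of reading, within the first $T$ instants, at a pair with $c_{jj}(t)<1/(8T)$ is at most $1/8$. The probability of reading at a pair with $\pi(j,t)<1/8$ and having $A<T$ is also at most $1/8$. So, with probability at least $1/2$, the walker stops in the window at a node that has a heavy pair in the window.

If the window has $h$ heavy pairs, there are at most $Th$ such samples. In class 2, heaviness does not depend on $t\ge T$, so there are exactly $h$. This gives (H2).

*Counting.* Take $X=V$ and a horizon $H\ge8T$ over which the average NMSD is at most $2V$. By Markov's inequality, at least $NH/4$ pairs with $n\le H$ are accurate. By (H1), at most $2VNH/\eta$ pairs with $t\le H$ are heavy, and each lies in at most $TB(T)$ windows. For $m\le2$, (H2) gives

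$$\frac{NH}4\cdot\frac{\nu}{16V}\le TB(T)\,\frac{2VNH}{\eta}.$$

For $m=3$ the left side is divided by $T$. Substituting $\eta$ yields (8).

Finally, take $X=W$. At all late instants every MSD is at most $2W$, so every late pair is accurate. Its window contains a heavy pair, and (H1) gives $2W\ge\eta$. ∎

We can now prove the lower bounds of Theorem 1. Under A3, $\Delta+1\le\beta$. If $64V\le q$, then $T=1$ and (8) bounds $V$ below by a constant, which is impossible for small $q$. Hence $T\le128V/q$, and (8) becomes

$$V^{D+m+4}\ge\kappa q^{D+m+2}.$$

Together with (7), this gives $V\ge\kappa q^{e_m}$. In the same way, $W^3\ge\kappa q^2$ for ATC and $W^4\ge\kappa q^3$ for D-ATC.

## IV. Combiners That Attain the Limits

We describe the designs through their walkers. A node *passes* to a neighbor if it gives that neighbor weight one. Passing at random stands for convex weights.

Let $R\ge2$ be a power of two. The building block is a *module*, a closed circuit of $R$ stages numbered cyclically $1,\dots,R$. Stage $i$ has scale $b_i$, the largest power of two dividing $i$, so that

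$$\sum_{i=1}^Rb_i=R\left(1+\tfrac12\log_2R\right).\tag{9}$$

Data enter only at *taps*, which retain the walker with probability $1/R$ and otherwise pass it on.

- In ATC, taps have step size $1/R$ and all other nodes have step size zero.
- In D-ATC, all step sizes are $1/R$. Taps have $c_{kk}=1/R$ and all other nodes have $c_{kk}=0$.

The *route* is the path the walker would follow if it were never retained. All designs are static or periodic, so we extend them to negative instants. This can only increase $A$ and $\Omega$.

### A. Modules

*Ring (class 1).* Take the cycle through an $R\times2$ rectangle. Stage $i$ is a tap followed by a delay node. The delay node keeps the walker with probability $1-1/b_i$ and otherwise passes to the next tap.

*Sheet (class 2).* Take a rectangle with $5R$ columns, rows $0,\dots,R-1$, and a *return row* below them. For stage $i$, split rows $0,\dots,R-1$ into consecutive blocks of $b_i$ rows. The stage has five columns, from left to right:

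1. A column of taps, which pass right.
2. A *gather* column, which passes down to the bottom of the block, and from there right.
3. A *scatter* column. The node at height $y\in\{0,\dots,b_i-1\}$ in its block passes right with probability $1/(b_i-y)$, and up otherwise.
4. A first *gate* column, which passes right.
5. A second gate column, which passes right.

Stages $1,\dots,R-1$ are placed side by side. Stage $R$ is split: its tap and gather columns are at the right end, and its other three columns are at the left end. The return row, which we count in stage $R$, carries the walker from the bottom of that gather column to the bottom of that scatter column.

Thus stage $i$ replaces the walker's row by a uniformly chosen row of the same block, in $O(b_i)$ steps.

*Scheduled sheet (class 3, $D\ge3$).* We synchronize the walkers so that only a thin part of the sheet is in use at any instant. Let $s=-n$ be the walker's clock, and define

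$$s_0=0,\qquad s_i=s_{i-1}+2b_i+4\quad(1\le i<R),\qquad P=s_{R-1}+2.$$

By (9), $P=O(R\log R)$. The second gate column of stage $i<R$ now passes right only when $s\equiv s_i$ or $s_i+1\pmod P$. That of stage $R$ passes right only when $s\equiv0$ or $1$. At other times they pass left, so the walker bounces between the two gate columns and leaves at the first opening.

A walker that leaves the previous stage at clock $s_{i-1}$ or $s_{i-1}+1$ is at the tap of stage $i<R$ by $s_{i-1}+2$. It reaches the second gate at most $2b_i+2$ steps later, hence by $s_i$, and it leaves at $s_i$ or $s_i+1$. By induction, a route begun in stage $R$ occupies stage $i<R$ only when $s\in[s_{i-1}+1,s_i+1]$ modulo $P$.

Call a node *live* at an instant if some route begun in stage $R$ can be there at that instant. At any instant the live nodes lie in at most three stages, so there are $O(R)$ of them. Routes from live nodes remain live. The other nodes can therefore be reassigned freely, which we do in Section IV-C.

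### B. Performance of a module

Let $\Omega_0=8(1+\ln R)R^{-2}$ for the ring, and $\Omega_0=8(1+\ln R)R^{-3}$ for either sheet.

**Lemma 2.** *A walker that starts at or arrives at a node of a module (a live node, if scheduled) has remaining mean age $O(R\log R)$ and $\Omega\le\Omega_0$.*

*Proof.* By (9) and the bound on $P$, the route takes mean time $O(R\log R)$ to reach a tap and to complete each lap of $R$ tap visits. The number of laps begun is independent of the route and has mean at most $1/(1-e^{-1})<2$. A local filter adds mean age at most $R$. This proves the first claim.

Let $Y_h$ be the *instant* of the $h$th tap visit in the ring, or its *row* in a sheet. We claim that

$$\max_y\Pr(Y_h=y)\le2/\min(h,R).\tag{10}$$

This is trivial for $h=1$. For $h\ge2$, the route has crossed $h-1$ consecutive stages since its first visit. One of them has $b_i\ge\min(h,R)/2$.

In the ring, that stage adds an independent delay whose point probabilities are at most $1/b_i$. In a sheet, it makes every row probability at most $1/b_i$. Later stages only average these probabilities within blocks, and the gates do not change the row. This proves (10).

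For $1\le h\le R$, the visits $h,h+R,h+2R,\dots$ are to the same stage. The probability of being retained in that stage with label $y$ is

$$g(h,y)=\sum_{l\ge0}\frac1R\Big(1-\frac1R\Big)^{h-1+lR}\Pr(Y_{h+lR}=y).$$

By (10), $g(h,y)\le4/(Rh)$. Also $\sum_yg(h,y)\le2/R$. Therefore

$$\sum_{h,y}g(h,y)^2\le\frac8{R^2}\sum_{h=1}^R\frac1h\le\frac{8(1+\ln R)}{R^2}.$$

In the ring, $(h,y)$ identifies a sample, and this sum is $\Omega$.

In a sheet, $(h,y)$ identifies a node. The weights on its samples are a superposition, of total mass $g(h,y)$, of shifts of the sequence $R^{-1}(1-1/R)^a$, $a\ge0$. This sequence has squared norm at most $1/R$. By the triangle inequality, the node contributes at most $g(h,y)^2/R$ to $\Omega$. ∎

### C. Network layout

Suppose $L\ge6R$, and partition the grid into boxes with sides in $[6R,12R)$. Each box works independently. Give it coordinates $(z_1,\mathbf z')$, with $\mathbf z'=(z_2,\dots,z_D)$, starting from zero. Call the origin the *hub*.

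Place $K$ disjoint modules along $1\le z_1\le\lambda$, where $\lambda=R$ for rings and $\lambda=5R$ for sheets.

- A ring uses $z_2\in\{2i-1,2i\}$ for some $i\le R$, with $z_3,\dots,z_D$ fixed in $\{1,\dots,R\}$. There is room for $R^{D-1}$ rings.
- A sheet uses $1\le z_2\le R+1$, with $z_3,\dots,z_D$ fixed odd numbers below $2R$. There is room for $R^{D-2}$ sheets.

The remaining nodes obey these rules:

1. In the face $z_1=0$, a tree of shortest paths joins the hub to the $K$ modules. It has $O(KR)$ nodes. Each tree node splits the walker in proportion to the number of modules served by each branch. The other nodes of the face pass to $(1,\mathbf z')$.
2. The nodes $(z_1,\mathbf 0)$ with $1\le z_1\le\lambda+1$ pass toward the hub.
3. The other nodes with $z_1>\lambda$ pass along shortest paths to $(\lambda+1,\mathbf 0)$.
4. All other nodes outside the modules pass to $(z_1+1,\mathbf z')$.
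5. In a scheduled sheet, a node that is not live passes to its neighbor with the next value of $z_3$. That neighbor obeys rule 4.

A sheet is entered only through its leftmost column, which belongs to stage $R$ and is always live.

### D. Network performance

Every walker enters a module within $O(R)$ steps. By Lemma 2 and the convexity of $\Omega$ in $\omega$, all of them have $\mathbb EA=O(R\log R)$ and $\Omega\le\Omega_0$. The local filters have $\mathbb EA\le R$ and $\Omega\le1/R$.

Call a node *inner* if it is a module node (live, if scheduled), a tree node, or a face node adjacent to a module. At any instant a box has $O(KR^p)$ inner nodes, where $p=2$ for static sheets and $p=1$ otherwise.

The walker of any other node first reaches the hub and then enters each module with probability $1/K$. The modules use disjoint samples, so this walker has $\Omega\le\Omega_0/K$. When the hypothesis of (6) holds, we obtain

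$$\mathrm{NMSD}(n)\le C\Big[qR\log R+\Omega_0\Big(\frac{KR^p}{R^D}+\frac1K\Big)\Big].\tag{11}$$

Choose $K=\lceil R^{(D-p)/2}\rceil$. This many modules fit for rings and static sheets when $D\ge2$, and for scheduled sheets when $D\ge3$. In all three cases, (11) becomes

$$\mathrm{NMSD}(n)\le C\,(qR+R^{-a})\log R,\qquad a=\frac{D+m+2}2 .$$

In these cases $e_m=a/(a+1)$. Take for $R$ the largest power of two not exceeding $q^{-1/(a+1)}/6=q^{e_m-1}/6$. The hypothesis of (6) then holds for small $q$, and the bound is $Cq^{e_m}\log(1/q)$. In the remaining case $m=3$, $D=2$, the static sheet already gives $e_3=3/4$.

For the worst node, take $K=1$ with the ring or the static sheet. Every node has $\mathrm{MSD}_k(n)\le C(qR+R^{-a})\log R$, with $a=2$ or $a=3$ respectively. The same rule for choosing $R$ gives part (ii). This completes the proof of Theorem 1. ∎

## V. Consequences for Network Design

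### A. Largest network with centralized performance

For $N\le1/q$, (7) with $B(T)\le N$ shows that no algorithm beats the order $\sqrt{q/N}$. Fully connected ATC attains it. Indeed, uniform combiners and $\mu=\sqrt{qN}$ give $\mathbb EA\le1/\mu$ and $\Omega\le\mu/N$ in (6).

**Corollary 1.** *Fix $\Lambda$. On any graph and for small $q$, a design of class $m$ with $V\le\Lambda\sqrt{q/N}$ requires*

$$N\le Cq^{-m/(m+2)}.$$

*The constants depend only on $\Lambda$ and $\nu$, and also on $\Delta$ if $m=1$.*

*Proof.* Use $B(T)\le N$ in (8). If $T=1$, then $V^2N\ge\nu^2/\Gamma_m$, which contradicts $V^2N\le\Lambda^2q$ for small $q$. Otherwise $T\le128V/q$, so

$$V^{m+4}\ge\kappa q^{m+2}/N .\tag{12}$$

Substituting the bound on $V$ gives the result. ∎

The critical sizes are thus $q^{-1/3}$ for bounded-degree ATC, $q^{-1/2}$ for static D-ATC, and $q^{-3/5}$ for time-varying D-ATC. Each is reached with error $O(\sqrt{q/N}\log(1/q))$. The respective networks are a single ring with $R\asymp q^{-1/3}$, a planar grid with $L=\lceil q^{-1/4}\rceil$, and a cubic grid with $L=\lceil q^{-1/5}\rceil$.

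### B. Fully connected networks

The bounds for D-ATC do not improve with the degree. On the complete graph with $N=\lfloor1/q\rfloor$, ATC has error $O(q)$. By (12), or by (8) if $T=1$, every D-ATC design has $V\ge\kappa q^{6/7}$. Feedback therefore wins by a power of $q$ on this network, while decoupling wins by a power of $q$ on grids.

### C. Heterogeneous step sizes

Suppose that all ATC nodes share a constant step size $\mu>0$. Then $\Pr(A\ge a)=(1-\mu)^a$ for $a\le n$, and the first move alone gives $\Omega\ge\mu^2/(\Delta+1)$. By (4),

$$V\ge\frac{q(1-\mu)^2}{2\mu}+\frac{\nu\mu^2}{\Delta+1}\ge\kappa q^{2/3}$$

under A3, for any combiners. Since $e_1\ge5/7$, ATC needs heterogeneous step sizes to reach its optimum, even when all nodes have identical statistics. Our D-ATC designs use a single step size.

### D. Negative combiners

Nonnegativity is imposed in [1] for stability. It is also the cause of the gap between ATC and the information limit.

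**Proposition 1.** *Assume A1, A3, $q\le q_0$ and $L\ge q^{-1/(D+2)}$. If combiners that sum to one may be negative, a static ATC design has $\mathrm{MSD}_k(n)\le Cq^{(D+1)/(D+2)}$ for all $k,n$.*

The proof is in Appendix B. It relies on exact cancellation between very large weights, so we regard it as a statement about the constraint and not as a practical scheme.

## VI. Conclusions and Future Work

Removing the feedback from ATC changes the best tracking rate of a network with convex combiners. The private filter of D-ATC is worth one spatial dimension with static combiners, and two with scheduled ones when $D\ge3$. This suffices to reach the information limit, up to a logarithm, in two and three dimensions.

These results are asymptotic and assume white Gaussian regressors. The designs are centrally planned, and we make no claim about their gain at moderate network sizes. It remains open whether the logarithm can be removed. It is also open whether combiners learned from the data, which fall outside A2, can reach or exceed these exponents.

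## Appendix A. Derivation of the Information Limit

Let $\boldsymbol\theta=\sum_{t=n-T+1}^n\mathbf r(t)$, whose covariance is $(qT/M)\mathbf I$. Reveal to the estimator all regressors, the increments $\mathbf r(t)$ for $t\le n-T$, and the differences $\mathbf r(t)-\boldsymbol\theta/T$ for $n-T<t\le n$. These are independent of $\boldsymbol\theta$. Estimating $\mathbf w_o(n)$ is now the same as estimating $\boldsymbol\theta$.

Samples with $t\le n-T$ say nothing about $\boldsymbol\theta$. At most $TB(T)$ later samples can reach node $k$ by instant $n$. After known terms are removed, each has the form $\alpha_t\mathbf u_j^\top(t)\boldsymbol\theta+v_j(t)$, with $0<\alpha_t\le1$.

The posterior precision matrix $\mathbf J$ therefore satisfies

$$\mathbb E\mathbf J\preceq\Big[\frac M{qT}+\frac{TB(T)}{\sigma_-^2}\Big]\mathbf I .$$

By convexity, $\mathrm{MSD}_k(n)\ge\mathbb E\,\mathrm{Tr}\,\mathbf J^{-1}\ge\mathrm{Tr}\,(\mathbb E\mathbf J)^{-1}$, which gives (7). ∎

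## Appendix B. Derivation of the Design with Negative Combiners

Let $R=\lfloor q^{-1/(D+2)}/6\rfloor$, and partition the grid into boxes as in Section IV-C. Shift coordinates so that the box contains $\{-1,\dots,R+2\}^D$. The hub is the origin, and $Z=\{0,\dots,R\}^{D-1}$. Two kinds of routes leave the hub.

- A *sensing route* follows a tree of coordinatewise increasing paths in $\{0\}\times Z$ to a uniformly chosen $\mathbf z'\ne\mathbf 0$. It then runs straight to $(R+1,\mathbf z')$. The $R$ interior nodes of this line have step size $\varepsilon=R^{-D-2}$.
- The *reference route* runs straight to $(R+1,\mathbf 0)$.

All other step sizes are zero. In $\{R+1\}\times Z$, nodes pass along increasing paths to $(R+1,R,\dots,R)$. From there, a fixed path of length $O(R)$ returns to the hub through the layer $z_1=R+2$ and the line $\mathbf z'=(-1,0,\dots,0)$. Unused nodes pass along shortest paths to used ones.

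All routes from the hub back to the hub have the same length. A sensing route is completed with probability $\rho=(1-\varepsilon)^R$.

Let $\gamma=1/[R(1-\rho)]$. The hub puts weight $1-1/R$ on itself, total weight $\gamma$ on the first steps of the sensing routes, and weight $-\gamma\rho$ on the first step of the reference route. These weights sum to one.

When (1) is unrolled, completed sensing routes return to the hub with weight $\gamma\rho$. They do so at the same instant as the reference route, and the two terms cancel. The remaining coefficients are those of an ordinary walker, which:

1. waits at the hub for a geometric time with point probabilities at most $1/R$;
2. chooses uniformly among at least $R^{D-1}$ lines;
3. stops at the $i$th node of that line with probability $\varepsilon(1-\varepsilon)^{i-1}/(1-\rho)\le2/R$.

Every sample thus has weight at most $2R^{-D-1}$.

The walker of any other node reaches the hub in $O(R)$ steps unless it stops first, which has probability at most $\varepsilon R=R^{-D-1}$. Hence every node has nonnegative coefficients, with $\Omega\le\max\omega\le3R^{-D-1}$ and $\mathbb EA=O(R)$. Equation (4) and Lemma 1 apply to these coefficients, and give

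$$\mathrm{MSD}_k(n)=O(qR+R^{-D-1})=O\big(q^{(D+1)/(D+2)}\big).\qquad∎$$
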